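\documentclass[11pt]{amsart}

\usepackage{amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[Concentration for truncated unitary matrices]{On the concentration
of the spectral measure of truncated random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meckes and Stewart proved a concentration inequality, in
bounded-Lipschitz distance, for the rescaled empirical spectral measure of
an $m\times m$ corner of an $n\times n$ Haar unitary matrix, $1\le m<n$.
This note gives a short and elementary proof of a stronger inequality: the
distance to the Petz--R\'effy measure exceeds $\frac{14}{\sqrt m}+s$ with
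probability at most $e^{-m^2s^2/8}$, for every $s\ge0$. The logarithmic
factor in the rate and the dependence of the constants on $\frac mn$ both
disappear. The proof starts from the joint eigenvalue density and uses no
potential theory. It rests on a variance bound for linear statistics
which survives exponential tilting.
\end{abstract}

\maketitle

\section{Introduction}

Fix integers $1\le m<n$, put $\alpha=\frac mn$, and choose $U$ from Haar
measure on the $n\times n$ unitary group. Write $z_1,\ldots,z_m$ for the
eigenvalues of the upper-left $m\times m$ corner of $\alpha^{-1/2}U$, and
\[
\hat\mu_m=\frac1m\sum_{j=1}^m\delta_{z_j}
\]
for their empirical measure. \.Zyczkowski and Sommers \cite{ZS} showed
that the $z_j$ lie almost surely in the disc $D=\{|z|<\alpha^{-1/2}\}$,
and that their joint density on $D^m$ is proportional to
\begin{equation}\label{E:density}
\prod_{1\le i<j\le m}|z_i-z_j|^2\prod_{j=1}^m w(z_j),
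\qquad w(z)=\left(1-\alpha|z|^2\right)^{n-m-1}.
\end{equation}
From this formula, Petz and R\'effy \cite{PR} found the limit of
$\hat\mu_m$ when $n\to\infty$ and $\frac mn$ converges in $(0,1)$. The
limit corresponding to the ratio $\alpha$ is the probability measure
$\mu_\alpha$ with density
\[
f_\alpha(z)=\begin{cases}
\dfrac{1-\alpha}{\pi(1-\alpha|z|^2)^2},&|z|<1;\\[2mm]
0,&|z|\ge1.
\end{cases}
\]

Meckes and Stewart \cite[Theorem 1]{MS} made this approximation
quantitative. Their theorem states that for all $1\le m<n$ and $r>0$, the
bounded-Lipschitz distance (defined below) satisfies
\begin{equation}\label{E:MS}
\P\left[d_{BL}(\hat\mu_m,\mu_\alpha)\ge r\right]
\le e^2\exp\left\{-C_\alpha m^2r^2+2m\log m+C_\alpha'm\right\}
+\frac{e}{2\pi}\sqrt{\frac{m}{1-\alpha}}\,e^{-m},
\end{equation}
with $C_\alpha=\frac{1}{128\pi(1+\sqrt{3+\log(1/\alpha)})^2}$ and
$C_\alpha'=6+3\log(1/\alpha)$. Their proof, the only one we know of, treats
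\eqref{E:density} as a Coulomb gas. It combines the Coulomb transport
inequality of Chafa\"i, Hardy and Ma\"ida \cite{CHM} with a regularization
of the energy, a lower bound for the partition function, and a tail
estimate for the spectral radius.

The aim of this note is to prove \eqref{E:MS} without any of these four
ingredients. We take from the literature only the density
\eqref{E:density} and the textbook formula for its first two correlation
functions. The argument also gives a better bound.

\begin{thm}\label{T:main}
Let $1\le m<n$ and $\alpha=\frac mn$. For every $s\ge0$,
\begin{equation}\label{E:main}
\P\left[d_{BL}(\hat\mu_m,\mu_\alpha)\ge\frac{14}{\sqrt m}+s\right]
\le e^{-m^2s^2/8}.
\end{equation}
Consequently, for every $r>0$,
\begin{equation}\label{E:main-r}
\P\left[d_{BL}(\hat\mu_m,\mu_\alpha)\ge r\right]
\le\exp\left\{-\frac{m^2r^2}{80}+5m\right\}.
\end{equation}
\end{thm}

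Since $C_\alpha<\frac1{80}$ and $C_\alpha'>5$, the bound \eqref{E:main-r}
implies \eqref{E:MS} for all $m$, $n$ and $r$, even with the last term of
\eqref{E:MS} deleted. The constants do not depend on $\alpha$, so all the
truncations of one matrix can be handled together.

\begin{thm}\label{T:union}
For each $n$, let $U_n$ be an $n\times n$ Haar unitary matrix, all defined
on one probability space. Almost surely, for all sufficiently large $n$,
the rescaled truncations of $U_n$ satisfy
\[
d_{BL}(\hat\mu_m,\mu_{m/n})\le\frac{14}{\sqrt m}+\frac{5\sqrt{\log n}}{m}
\qquad\text{for every }1\le m<n.
\]
\end{thm}

Both theorems come from the following estimate for a single test function.

\begin{thm}\label{T:linear}
Let $1\le m<n$ and $\alpha=\frac mn$. If $g:\C\to\R$ is $1$-Lipschitz and
$0\le s\le4$, then
\[
\P\left[\int g\,d\hat\mu_m-\int g\,d\mu_\alpha\ge\frac1m+s\right]
\le e^{-m^2s^2/8}.
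\]
\end{thm}

The idea is as follows. The second derivative of
$\log\E\exp\{t\sum g(z_j)\}$ is the variance of $\sum g(z_j)$ under a
density of the form \eqref{E:density}, with $e^{tg}w$ in place of $w$. The
orthogonal polynomials of this new weight are unknown, but little
information about them is needed. Multiplication by $z$ raises degrees by
only one, and this bounds the variance by the second moment of a single
polynomial. An integration by parts shows that the moment is at most $4$.
Theorem~\ref{T:main} then follows by a union bound over $3^m$ test
functions.

Each of these steps has antecedents. On the real line, the variance bound
(Lemma~\ref{L:variance}) is a known consequence of the
Christoffel--Darboux formula; see Pastur and Shcherbina \cite{PS} and Hardy
\cite[Lemma 4.1]{Hardy}. The integration by parts
(Lemma~\ref{L:moment}) is a planar form of the one behind Freud's equations
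for recurrence coefficients \cite{Freud}. Absorbing the test function into
the weight is a standard device, used by Johansson \cite{Joh} on the line
and by Ameur, Hedenmalm and Makarov \cite{AHM} in the plane; Boursier and
Lebl\'e \cite[Proposition 4.16]{BL} recently used tilted weights to obtain
exponential concentration for a planar Coulomb gas. The pointwise
inequality which begins our estimate of the mean (Lemma~\ref{L:mean})
appears in the sequel \cite[Lemma 5]{MS2} to \cite{MS}. The count of
Lipschitz functions (Lemma~\ref{L:net}) goes back to Kolmogorov and
Tikhomirov \cite{KT}, and Guionnet and Zeitouni \cite{GZ} used finite
approximation to pass from single test functions to distances between
spectral measures. What we add is the observation that the variance bound
holds uniformly over the tilts $0\le t\le m$ and over $\alpha$, and that
this is enough for \eqref{E:MS}.

Among related results, Breuer and Duits \cite{BD} proved Bernstein-type
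inequalities for linear statistics of orthogonal polynomial ensembles, and
Berman \cite{Berman} obtained sub-Gaussian inequalities for planar Coulomb
gases by methods of complex geometry. The rate $m^{-1/2}$ in Wasserstein
distance is known for the Ginibre ensemble (see Jalowy \cite{Jalowy}) and,
in expectation, for random normal matrices with a fixed regular potential
and convex droplet (see Garc\'ia Arias \cite{GA}).

\medskip

\noindent{\bf Definitions and notation.}
For probability measures $\mu$ and $\mu'$ on $\C$, the distance
$d_{BL}(\mu,\mu')$ is the supremum of $\int h\,d\mu-\int h\,d\mu'$ over all
$1$-Lipschitz functions $h:\C\to[-1,1]$. In particular, $d_{BL}\le2$. We
write $\lambda$ for Lebesgue measure on $\C$, and set $k=n-m\ge1$ and
$S_h=\sum_{j=1}^mh(z_j)$. For a complex random variable $X$, $\Var X$ means
$\E|X-\E X|^2$.

Let $\nu$ be a finite measure on $D$ with a positive density. We write
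$\E_\nu$ and $\Var_\nu$ for mean and variance under the probability measure
on $D^m$ proportional to $\prod_{i<j}|z_i-z_j|^2\prod_jd\nu(z_j)$. Thus
$d\nu=w\,d\lambda$ gives the law of the eigenvalues. Let
$p_0,\ldots,p_{m-1}$ be the polynomials obtained by orthonormalizing
$1,z,\ldots,z^{m-1}$ in $L^2(\nu)$, and let
\[
K(z,\zeta)=\sum_{j=0}^{m-1}p_j(z)\overline{p_j(\zeta)}.
\]
The points $z_j$ form a determinantal process with kernel $K$ (see, e.g.,
\cite[Section 1.1]{Hardy}). In particular, their one- and two-point
correlation functions with respect to $\nu$ are $K(z,z)$ and
$K(z,z)K(\zeta,\zeta)-|K(z,\zeta)|^2$. Hence, for bounded measurable
$h:D\to\C$,
\begin{align}
\E_\nu S_h&=\int h(z)K(z,z)\,d\nu(z),\label{E:mean}\\
\Var_\nu S_h&=\int|h(z)|^2K(z,z)\,d\nu(z)
-\iint h(z)\overline{h(\zeta)}\,|K(z,\zeta)|^2\,d\nu(z)\,d\nu(\zeta).
\label{E:var}
\end{align}

\section{Proofs of the Main Results}

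Theorem~\ref{T:linear} is proved first. Two lemmas control the variance
under tilting, and a third locates the mean.

\begin{lemma}\label{L:variance}
For any $\nu$ as above and any $1$-Lipschitz $g:\C\to\R$,
\[
\Var_\nu S_g\le\int|z|^2|p_{m-1}(z)|^2\,d\nu(z).
\]
\end{lemma}

\begin{proof}
We rewrite \eqref{E:var} in two ways. Since
$\int|K(z,\zeta)|^2\,d\nu(\zeta)=K(z,z)$ and $|K|$ is symmetric,
\[
\Var_\nu S_h
=\frac12\iint|h(z)-h(\zeta)|^2\,|K(z,\zeta)|^2\,d\nu(z)\,d\nu(\zeta).
\]
The variance for $h=g$ is therefore at most the variance for $h(z)=z$. On
the other hand, inserting the definition of $K$ in \eqref{E:var} gives
\[
\Var_\nu S_h=\sum_{j=0}^{m-1}
\Big(\|hp_j\|^2-\sum_{i=0}^{m-1}|\langle hp_j,p_i\rangle|^2\Big),
\]
with norm and inner product in $L^2(\nu)$. The $j$th term is the squared
distance from $hp_j$ to the polynomials of degree less than $m$. For
$h(z)=z$, it vanishes when $j<m-1$, and it is at most $\|zp_{m-1}\|^2$ when
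$j=m-1$.
\end{proof}

\begin{lemma}\label{L:moment}
Let $g:\C\to\R$ be $1$-Lipschitz, let $0\le t\le m$, and let
$d\nu=e^{tg}w\,d\lambda$ on $D$. Then
\[
\int|z|^2|p_{m-1}(z)|^2\,d\nu(z)\le4.
\]
\end{lemma}

\begin{proof}
Write $p=p_{m-1}$ and $a=\|zp\|_{L^2(\nu)}$, and use polar coordinates with
$r=|z|$. The function $F=|p|^2e^{tg}w$ is nonnegative and Lipschitz on $D$.
Integrating $\partial_r(r^2F)$ along each radius shows that
\[
\int_D(2F+r\partial_rF)\,d\lambda\ge0.
\]
Almost everywhere in $D$,
\[
r\partial_r|p|^2=2\re(zp'\overline p),\qquad
r\partial_rg\le|z|,\qquad
r\partial_rw\le-2(k-1)\alpha|z|^2w.
\]
The polynomial $zp'-(m-1)p$ has lower degree than $p$ and so is orthogonal
to it. Thus $\int zp'\overline p\,d\nu=m-1$. Also
$\int|z||p|^2\,d\nu\le a$ by the Cauchy--Schwarz inequality. It follows
that
\[
0\le2+2(m-1)+ta-2(k-1)\alpha a^2,
\qquad\text{and so}\qquad
(k-1)\alpha a^2\le m+\frac{ma}2.
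\]
Because $\alpha|z|^2<1$ on $D$, we also have
$(m+1)\alpha a^2\le m+1\le2m$. Adding these two bounds and using
$(k+m)\alpha=m$ gives $a^2\le3+\frac a2$, that is, $a\le2$.
\end{proof}

\begin{lemma}\label{L:mean}
If $g:\C\to\R$ is $1$-Lipschitz, then $\E S_g\le m\int g\,d\mu_\alpha+1$.
\end{lemma}

\begin{proof}
Take $d\nu=w\,d\lambda$. The weight is radial, so $p_j$ is a multiple of
$z^j$. With $x=\alpha|z|^2$, the beta integral gives
\begin{equation}\label{E:beta}
|p_j|^2w=\frac{\alpha k}{\pi}\binom{k+j}{j}x^j(1-x)^{k-1},
\qquad
\int|z|^2|p_j|^2\,d\nu=q(j+1)^2,
\end{equation}
where $q(u)=\sqrt{\frac{u}{\alpha(k+u)}}$. The function $q$ increases from
$q(0)=0$ to $q(m)=1$.

Let $\rho=\sum_{j<m}|p_j|^2w$, extended by zero outside $D$. By the
binomial series, the sum of the first expression in \eqref{E:beta} over
\emph{all} $j\ge0$ is $\frac{\alpha k}{\pi(1-x)^2}$, which equals
$mf_\alpha(z)$ for $|z|<1$. Hence $\sigma=\rho-mf_\alpha$ is nonpositive
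inside the unit disc and nonnegative outside it. Moreover, $\sigma$ is
radial and has integral zero, so $\int g(z/|z|)\,\sigma\,d\lambda=0$. By
\eqref{E:mean},
\[
\E S_g-m\int g\,d\mu_\alpha
=\int\big(g(z)-g(z/|z|)\big)\sigma\,d\lambda
\le\int(|z|-1)\,\sigma\,d\lambda
=\int|z|\,\sigma\,d\lambda.
\]
By \eqref{E:beta} and the Cauchy--Schwarz inequality,
$\int|z|\rho\,d\lambda\le\sum_{j=1}^mq(j)$. Direct integration gives
$m\mu_\alpha(\{|z|\le q(u)\})=u$ for $0\le u\le m$, and so
\[
m\int|z|\,d\mu_\alpha=\int_0^mq(u)\,du\ge\sum_{j=0}^{m-1}q(j).
\]
Subtracting, we obtain $\int|z|\,\sigma\,d\lambda\le q(m)-q(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:linear}]
The random variable $S_g$ is bounded, so
$\psi(t)=\log\E e^{t(S_g-\E S_g)}$ is smooth, with $\psi(0)=\psi'(0)=0$.
Multiplying \eqref{E:density} by $e^{tS_g}$ replaces $w$ by $e^{tg}w$.
Hence $\psi''(t)=\Var_\nu S_g$ for $d\nu=e^{tg}w\,d\lambda$. By
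Lemmas~\ref{L:variance} and~\ref{L:moment}, $\psi''\le4$ on $[0,m]$, and so
$\psi(t)\le2t^2$ there. Lemma~\ref{L:mean} and Markov's inequality with
$t=\frac{ms}4\le m$ now give
\[
\P\left[\int g\,d(\hat\mu_m-\mu_\alpha)\ge\frac1m+s\right]
\le\P\left[S_g-\E S_g\ge ms\right]
\le e^{2t^2-tms}=e^{-m^2s^2/8}.\qedhere
\]
\end{proof}

To reach Theorem~\ref{T:main}, we reduce the supremum defining $d_{BL}$ to
a finite maximum. Test functions are approximated from above, so the
approximation has to be accurate only on the support of $\mu_\alpha$. This
is why eigenvalues outside the unit disc need no separate treatment.

\begin{lemma}\label{L:net}
There is a set $\mathcal G$ of at most $3^m$ real $1$-Lipschitz functions
on $\C$ such that, for every probability measure $\mu$ on $D$,
\[
d_{BL}(\mu,\mu_\alpha)\le\frac{10}{\sqrt m}
+\max_{g\in\mathcal G}\int g\,d(\mu-\mu_\alpha).
\]
\end{lemma}

\begin{proof}
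Cut $[-1,1]^2$ into $N=\lfloor\sqrt m\rfloor^2$ squares of side
$\delta=2/\lfloor\sqrt m\rfloor\le4/\sqrt m$. List their centers
$c_1,\ldots,c_N$ row by row in alternating directions, so that
$|c_{i+1}-c_i|=\delta$. Let $\mathcal G$ consist of the functions
\[
g(z)=\min_{1\le i\le N}\big(\delta b_i+|z-c_i|\big),
\]
where the $b_i$ are integers with $b_1=0$ and $|b_{i+1}-b_i|\le1$. These
functions are $1$-Lipschitz, and there are at most $3^{N-1}\le3^m$ of them.

Let $h$ be $1$-Lipschitz. Adding a constant does not change
$\int h\,d(\mu-\mu_\alpha)$, so assume that $h(c_1)=0$. The integers
$b_i=\lceil h(c_i)/\delta\rceil$ define some $g\in\mathcal G$. We have
$g\ge h$ on all of $\C$, since $\delta b_i+|z-c_i|\ge h(c_i)+|z-c_i|\ge
h(z)$ for each $i$. If $|z|\le1$, then $|z-c_i|\le\delta/\sqrt2$ for some
$i$, and
\[
g(z)\le h(c_i)+\delta+|z-c_i|\le h(z)+(1+\sqrt2)\delta
\le h(z)+\frac{10}{\sqrt m}.
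\]
Therefore $\int h\,d(\mu-\mu_\alpha)\le\int g\,d(\mu-\mu_\alpha)
+\frac{10}{\sqrt m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Put $s'=s+\frac3{\sqrt m}$. Since $d_{BL}\le2$, we may assume that
$s'\le2$. On the event in \eqref{E:main}, Lemma~\ref{L:net} provides
$g\in\mathcal G$ with
\[
\int g\,d(\hat\mu_m-\mu_\alpha)\ge\frac4{\sqrt m}+s\ge\frac1m+s'.
\]
By Theorem~\ref{T:linear} and a union bound, the event has probability at
most
\[
3^me^{-m^2(s')^2/8}\le3^me^{-9m/8}e^{-m^2s^2/8}\le e^{-m^2s^2/8},
\]
because $\log3<\frac98$. This proves \eqref{E:main}.

Given $r>0$, let $s=\max\{r-\frac{14}{\sqrt m},0\}$, so that
$s^2\ge\frac{r^2}2-\frac{196}m$. By \eqref{E:main} if $s>0$, and trivially
if $s=0$,
\[
\P\left[d_{BL}(\hat\mu_m,\mu_\alpha)\ge r\right]
\le e^{-m^2s^2/8}\le e^{-m^2s^2/40}
\le\exp\left\{-\frac{m^2r^2}{80}+5m\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:union}]
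Apply \eqref{E:main} with $s=\frac{5\sqrt{\log n}}m$. For a given $n$, the
asserted bound fails for some $m<n$ with probability at most
$n\cdot n^{-25/8}$. These probabilities have a finite sum, so the
Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
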